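\documentclass[leqno,12pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\QED}{\begin{flushright} QED \end{flushright}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}
\title{Strong and safe equilibria in Smale strategies and the $\beta$-core of $n$-player social dilemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf JEL classification}\\ C71, C72, C73

\vspace{3mm}

{\bf Key-words : }repeated game, strong Nash equilibrium, $\beta$-core, Smale strategies, approachability, Lyapunov function.

\vspace{3mm}

{\bf Abstract : }
We study infinitely repeated games in which the action of a player is a deterministic function of the vector of average payoffs. The stage game is any finite $n$-player game in which each player has an action, ``not invest'', that is worst for all the others. Symmetry is not assumed. We prove that a payoff vector which everybody strictly prefers to no investment is attained by an exact strong Nash equilibrium in such strategies if and only if it belongs to the $\beta$-core. The equilibrium works from every initial state and date, with errors of order $1/t$. If investments raise a fixed positively weighted sum of payoffs, and every proper group of players can be helped from outside, then the equilibrium can be made safe: whatever the others do, a loyal player secures the no-investment payoff. For the symmetric 3-player games of Kufel, Plaskacz and Zwierzchowska, this replaces an $\varepsilon$-equilibrium with one payoff by exact equilibria with all the $\beta$-core payoffs just described. We also show that, for Borel strategies, none of the assumptions can simply be omitted.

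\section{Introduction}\label{intro}

In a social dilemma each participant can make an investment that benefits the others. Repetition can sustain such investments, and it usually allows many ways of dividing their cost. If groups as well as individuals may break an agreement, the relevant notion is the strong Nash equilibrium. Aumann \cite{Aum1,Aum2} showed that its payoffs in the undiscounted repeated game form the $\beta$-core of the stage game, and Rubinstein \cite{Rub} studied equilibria that remain strong after every history. These results assume that past actions are observed, so that the deviators can be named.

Smale \cite{smale} proposed a model with much less information. A player sees only the current vector of average payoffs. He does not know the last move, the date, or who has deviated. For the 2-player Prisoner's Dilemma, Smale found good strategies of this kind. They lead to cooperation, form a Nash equilibrium, and are \emph{safe}, that is, they secure the payoff of mutual defection against any opponent. Akin \cite{akin} developed the 2-player theory further and proved a folk theorem for it. Plaskacz and Zwierzchowska \cite[Thm.~4.1]{pz} obtained safe equilibria for all points of the $\beta$-core of Smale's 2-player game, except its two end points.

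For more players, the results known to us concern full cooperation. Behrstock, Bena\"{\i}m and Hirsch \cite{bbh} constructed approximate Nash equilibria in random strategies. Kufel, Plaskacz and Zwierzchowska \cite{kpz}, whose paper is our starting point, considered symmetric 3-player games with two actions. They constructed a safe strong $\varepsilon$-equilibrium in which nobody gets ahead of a loyal player by more than $\varepsilon$. Their Example 2 shows that this equilibrium is not exact, and their final section proposes to look for good strategies at the other points of the $\beta$-core. Akin, Plaskacz and Zwierzchowska \cite[Thm.~4.5]{apz} then showed, for symmetric $n$-player dilemmas with two actions, how to hold the mean payoff of every deviating coalition to at most the cooperative payoff. Their good plans are not safe, since against permanent defectors they earn less than mutual defection.

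Our aim is to prove Aumann's theorem, together with safety, in Smale's model. We allow any number of players, any finite action sets and asymmetric payoffs. The basic assumption is that a player who stops investing never helps another player by doing so. Let $d$ be the payoff vector when nobody invests, and let $\bar x_t$ be the average payoff vector at date $t$. For \emph{every} point $v$ of the $\beta$-core with $v_i>d_i$ for all $i$, we construct a profile with the following properties. If all players are loyal, then
\begin{equation}\label{i1}
|\bar x_t-v|=O(1/t).
\end{equation}
If a coalition $K$ deviates in an arbitrary way, then
\begin{equation}\label{i2}
\min_{i\in K}\,(\bar x^i_t-v_i)\leq O(1/t).
\end{equation}
Suppose also that investments raise a fixed positively weighted sum of payoffs, and that every proper group can be helped from outside. Both conditions hold in \cite{kpz} and \cite{apz}. Then every loyal player $i$ has, in addition,
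\begin{equation}\label{i3}
\bar x^i_t\geq d_i-O(1/t).
\end{equation}
No point outside the $\beta$-core is a strong equilibrium payoff. For the games of \cite{kpz} and the cooperative payoff, we recover the five properties (1)--(5) listed in that paper and remove $\varepsilon$ from the equilibrium condition. It remains only in the bound on the lead of one player over another. We prove that it cannot be removed there by Borel strategies that work from every initial date.

The construction has two parts. A \emph{gate}, which is a thin cone with vertex $v$ around the segment $[d,v]$, decides whether anybody invests. The gate alone deters all coalitions, so the deviators never have to be identified. A \emph{steering rule} decides who invests when the gate is open, and it depends only on the direction of $\bar x_t-d$. A stage without investment preserves this direction, so the gate can delay the steering but cannot disturb it. The main difficulty is to steer to $v$ without ever asking a player who is below $d_i$ to invest. We do this with a logarithmic Lyapunov function. The segment $[d,v]$ serves as a reference line already in \cite{pz}, and greedy ascent of a sum of logarithms is familiar from proportional fair scheduling (see \cite{stolyar}).

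Section \ref{sec:prel} collects the facts about averages that we need. Section \ref{sec:main} contains the model, the theorems, their proofs and examples. Section \ref{sec:concl} lists what remains open. Two technical proofs are deferred to Appendix \ref{sec:A}.

\section{Preliminaries}\label{sec:prel}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm in $\R^n$, $\co$ for the convex hull, $e=(1,\ldots,1)$ and $\xi^+=\max\{\xi,0\}$. Inequalities between vectors, strict or weak, are meant in every coordinate.

\subsection{Approachability results}

Let $S\subset\R^n$ be a compact convex set of diameter $D$. We consider sequences given by
\begin{equation}\label{traj}
\bar x_{t+1}=\frac{t\bar x_t+x_{t+1}}{t+1},\qquad t\geq t_0,
\end{equation}
where $t_0\geq1$ is an integer, $\bar x_{t_0}\in S$ and $x_{t+1}\in S$.

We use Blackwell's theorem \cite{black} in the following form (see \cite[Prop.~2.1]{kpz}). Let $\pi$ be the nearest point projection onto a nonempty closed convex set $W\subset\R^n$. If
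\begin{equation}\label{blackwell}
\langle \bar x_t-\pi(\bar x_t),\,x_{t+1}-\pi(\bar x_t)\rangle\leq0\qquad\mbox{for all }t\geq t_0,
\end{equation}
then $\dist(\bar x_t,W)\to0$.

The next estimate is known for half-spaces (see the proof of \cite[Prop.~3.3]{apz}).

\begin{Proposition}\label{trap}
Let $Z\subset S$ be nonempty and convex. Suppose that for every $t\geq t_0$ at least one of the points $\bar x_t$, $x_{t+1}$ lies in $Z$. Then $\dist(\bar x_t,Z)\leq Dt_0/t$ for all $t\geq t_0$.
\end{Proposition}
{\bf Proof : }
Put $c_t=t\dist(\bar x_t,Z)$. The distance to $Z$ is a convex function, so
\begin{equation}\label{step}
c_{t+1}\leq c_t+\dist(x_{t+1},Z).
\end{equation}
One of the two terms on the right vanishes. Hence $c_{t+1}\leq\max\{c_t,D\}$. Since $c_{t_0}\leq Dt_0$, the claim follows by induction.
\QED

\begin{Proposition}\label{greedy}
Let $h_1,\ldots,h_l\in\R^n$ span a subspace $L$, and let $\sum_j\mu_jh_j=0$ with all $\mu_j>0$. There is $b\geq0$ such that, for every $f\in L$ and every $j$ minimizing $\langle f,h_j\rangle$,
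\[
|f+h_j|\leq\max\{|f|,b\}.
\]
\end{Proposition}
{\bf Proof : }
We may assume that $L\neq\{0\}$. For $f\in L\setminus\{0\}$ the numbers $\langle f,h_j\rangle$ are not all zero and their weighted sum is zero, so the smallest one is negative. By compactness of the unit sphere of $L$, there is $c>0$ with $\min_j\langle f,h_j\rangle\leq-c|f|$ on $L$. Put $H=\max_j|h_j|$. For a minimizing $j$ we have
\[
|f+h_j|^2\leq|f|^2-2c|f|+H^2 .
\]
If $|f|\geq H^2/(2c)$, this gives $|f+h_j|\leq|f|$. Otherwise $|f+h_j|\leq b:=H^2/(2c)+H$.
\QED

\begin{Corollary}\label{track}
Let $F\subset\R^n$ be finite and $q\in\co F$. There is a sequence $(w_k)$ in $F$ such that $|w_1+\ldots+w_k-kq|$ is bounded in $k$.
\end{Corollary}
To see this, write $q$ as a convex combination, with positive weights, of some points $w\in F$. Then apply Proposition \ref{greedy} repeatedly to the vectors $w-q$, starting from $f=0$.

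\subsection{Payoff in the repeated game}

After a deviation the averages need not converge. As in \cite{kpz}, we evaluate them by a fixed Banach limit $\Lim$. We use only that $\Lim$ is a linear functional on bounded real sequences and that
\[
\liminf_{t\to\infty}\xi_t\leq\Lim\xi_t\leq\limsup_{t\to\infty}\xi_t .
\]

\subsection{A Lyapunov type result}\label{sec:lyap}

We shall apply a Lyapunov function to the direction of the accumulated payoff. Let $F\subset\R^n$ be finite and nonempty, and let $\omega\in\R^n$ satisfy $\langle\omega,w\rangle>0$ for all $w\in F$. Let $\mathcal K$ be the convex cone generated by $F$. For $X\in\mathcal K\setminus\{0\}$ the point
\[
z(X)=\frac{X}{\langle\omega,X\rangle}
\]
lies in the compact set $\Sigma=\co\{z(w):w\in F\}$. Given a function $\Phi:\R^n\to\R$ with Lipschitz gradient, we put
\begin{equation}\label{drift}
\Delta(z,w)=\big\langle\nabla\Phi(z),\,w-\langle\omega,w\rangle z\big\rangle .
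\end{equation}

\begin{Proposition}\label{lyap}
For all $\gamma,R>0$ there is a constant $C$ with the following property. If $X_0\in\mathcal K$ and $X_{k+1}=X_k+w_k$ with $w_k\in F$ for all $k\geq0$, then there is $k\leq C(1+|X_0|)$ such that
\[
\langle\omega,X_k\rangle\geq R\qquad\mbox{and}\qquad\Delta(z(X_k),w_k)<\gamma .
\]
\end{Proposition}
The proof is given in Appendix \ref{sec:A}.

\section{The model and main results}\label{sec:main}

Let $N=\{1,\ldots,n\}$, $n\geq2$, be the set of players. Player $i$ has a finite set $A_i$ of at least two actions. One of them is denoted by $0$ and means ``not invest''. The payoff function is $u:A=\prod_iA_i\to\R^n$. We put
\[
S=\co u(A),\qquad \zero=(0,\ldots,0)\in A,\qquad d=u(\zero).
\]
Our basic assumption is that externalities are nonnegative:
\begin{itemize}
\item[(H1)] $u_j(0,a_{-i})\leq u_j(a)$ for all $a\in A$ and all $i\neq j$.
\end{itemize}
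Here $(0,a_{-i})$ is the profile $a$ with $a_i$ replaced by $0$. This is a weak form of Masuzawa's punishment dominance \cite{mas}. It implies that
\begin{equation}\label{floor}
u_i(a)\geq d_i\qquad\mbox{whenever }a_i=0 .
\end{equation}
Two more assumptions are used only to obtain safety.
\begin{itemize}
\item[(H2)] There is a vector $\omega>0$ such that $\langle\omega,u(a)-d\rangle>0$ for all $a\neq\zero$.
\item[(H3)] For every nonempty $P\subsetneq N$ there are $i\in P$ and $a\in A$ such that $a_j=0$ for all $j\in P$ and $u_i(a)>d_i$.
\end{itemize}
For instance, under (H1) the last condition holds if the directed graph ``$j$, investing alone, strictly benefits $i$'' is strongly connected.

For a nonempty coalition $K\subset N$ let
\[
U_K=\co\{u(a):\ a_i=0\mbox{ for all }i\notin K\}.
\]
A point $v\in S$ belongs to the \emph{$\beta$-core} if, for every $K$, the players outside $K$ have a correlated action against which no correlated action of $K$ gives more than $v_i$ to every $i\in K$. Under (H1) the outsiders can do no better than play $0$. So $v$ is in the $\beta$-core if and only if there are no $K$ and $w\in U_K$ with $w_i>v_i$ for all $i\in K$.

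Let $\Lambda_K(v)$ be the set of probability vectors $\lambda\in\R^n$, supported in $K$, such that
\[
\langle\lambda,w-v\rangle\leq0\qquad\mbox{for all }w\in U_K .
\]
If $v$ is in the $\beta$-core, then $U_K$ can be separated from the open convex set $\{w:w_i>v_i\mbox{ for }i\in K\}$. Hence every $\Lambda_K(v)$ is nonempty.

A \emph{Smale strategy} of player $i$ is a map $s_i:S\to A_i$. A \emph{play} consists of an initial date $t_0\geq1$, an initial state $\bar x_{t_0}\in S$ and a sequence of action profiles $(a^t)_{t>t_0}$. Its states are given by (\ref{traj}) with $x_t=u(a^t)$, and $\bar x_t^i$ is the $i$-th coordinate of $\bar x_t$. Player $i$ is \emph{loyal} in the play if $a_i^{t+1}=s_i(\bar x_t)$ for all $t\geq t_0$. Nothing is assumed about the other players. Our estimates therefore hold along every path of a random or history dependent deviation. The plays considered in \cite{kpz} have $t_0=1$. Arbitrary initial dates, used also in \cite{pz,apz}, cover the continuation after any history.

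\begin{Definition}
A profile $s=(s_1,\ldots,s_n)$ of Smale strategies is a strong equilibrium with payoff $v$ if
\begin{itemize}
\item[{\rm(E1)}] $\bar x_t\to v$ in every play in which all players are loyal;
\item[{\rm(E2)}] for every nonempty $K\subset N$ and every play in which the players outside $K$ are loyal, there is $i\in K$ with $\Lim\bar x^i_t\leq v_i$.
\end{itemize}
A profile is safe if $\liminf_t\bar x_t^i\geq d_i$ for every $i$ and every play in which $i$ is loyal.
\end{Definition}

Our main result is the following.

\begin{Theorem}\label{main}
Assume {\rm(H1)}, and let $v\in S$ satisfy $v>d$. Then $v$ is the payoff of a strong equilibrium in Smale strategies if and only if it belongs to the $\beta$-core. If {\rm(H2)} and {\rm(H3)} hold as well, then the equilibrium can be chosen safe.
\end{Theorem}

The existence part has a quantitative form. We call a strategy semialgebraic if each action is used on a semialgebraic set. Such a strategy is Borel.

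\begin{Theorem}\label{quant}
Assume {\rm(H1)}. Let $v>d$ belong to the $\beta$-core and let $\varepsilon>0$. There are a profile of semialgebraic Smale strategies and a constant $C$ such that the following holds in every play, for all $t\geq t_0$.
\begin{itemize}
\item[{\rm(a)}] If all players are loyal, then $|\bar x_t-v|\leq Ct_0/t$.
\item[{\rm(b)}] If the players outside a nonempty coalition $K$ are loyal, then
\begin{equation}\label{coal}
\langle\lambda,\bar x_t-v\rangle\leq Ct_0/t\qquad\mbox{for all }\lambda\in\Lambda_K(v),
\end{equation}
\begin{equation}\label{hull}
\dist\big(\bar x_t,\co(\{v\}\cup U_K)\big)\leq\varepsilon+Ct_0/t .
\end{equation}
\end{itemize}
If {\rm(H2)} and {\rm(H3)} hold, then the profile can be chosen to satisfy also:
\begin{itemize}
\item[{\rm(c)}] If player $i$ is loyal, then $\bar x^i_t\geq d_i-Ct_0/t$.
\end{itemize}
\end{Theorem}

By (\ref{hull}), the deviators can obtain, up to $\varepsilon$, only mixtures of the agreed payoff and of payoffs that they produce on their own. In particular, (H1) alone secures $d_i-\varepsilon$ for a loyal player in the limit.

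Now consider a symmetric game with $A_i=\{0,1\}$. When $l$ players invest, each of them gets $p_l$ and each of the others gets $r_l$. Assume that
\begin{equation}\label{sym}
\begin{array}{c}
r_0<r_1\leq\ldots\leq r_{n-1},\qquad p_1\leq\ldots\leq p_n,\\[1mm]
p_l<r_l\quad\mbox{and}\quad nr_0<lp_l+(n-l)r_l<np_n\qquad\mbox{for }0<l<n .
\end{array}
\end{equation}
All games of \cite{kpz} and \cite{apz} satisfy (\ref{sym}). Put $B=(p_n,\ldots,p_n)$.

\begin{Corollary}\label{symcor}
Under {\rm(\ref{sym})}, every point $v>d$ of the $\beta$-core is the payoff of a safe strong equilibrium in Smale strategies. The point $B$ is one of them. For every $\varepsilon>0$ the equilibrium with payoff $B$ can be chosen so that {\rm(a)} and {\rm(c)} hold and, whenever the players outside a nonempty coalition $K$ are loyal,
\[
\frac1{|K|}\sum_{j\in K}\bar x^j_t\leq p_n+\frac{Ct_0}t,\qquad\quad
\bar x^j_t-\bar x^i_t\leq\varepsilon+\frac{Ct_0}t\quad(i\notin K,\ j\in N).
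\]
\end{Corollary}

For $n=3$ and $|K|=1$ the limiting bound is $p_3$, in place of $p_3+\frac23\varepsilon$ in \cite[Thm.~3.2]{kpz}. The last theorem marks the limits of these results.

\begin{Theorem}\label{sharp}
Assume {\rm(H1)} and let $A_i=\{0,1\}$ for all $i$. Consider profiles of Borel Smale strategies.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(\ref{sym})}, no profile satisfies {\rm(E1)} with $v=B$ and has $\limsup_t(\bar x^j_t-\bar x^i_t)\leq0$ for all $i,j$ and all plays in which $i$ is loyal.
\item[{\rm(ii)}] Let $P\subset N$ be nonempty. Suppose that every $i\in P$ gets exactly $d_i$ whenever no member of $P$ invests, and that some $x\in S$ has $x_i<d_i$ for all $i\in P$. Then no safe profile satisfies {\rm(E1)} with $v>d$.
\item[{\rm(iii)}] In Smale's game $u(0,0)=(1,1)$, $u(1,1)=(2,2)$, $u(1,0)=(0,3)$, $u(0,1)=(3,0)$, the point $(1,\frac52)$ of the $\beta$-core is not the payoff of a safe strong equilibrium.
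\end{itemize}
\end{Theorem}

By (i), the $\varepsilon$ left in Corollary \ref{symcor} cannot be set to zero. Part (ii) is applied to (H2) and (H3) in Example 2 below. By (iii), the condition $v>d$ cannot be weakened to $v\geq d$ for safe equilibria.

\vspace{3mm}

{\bf The strategies.} Assume (H1), and fix $\varepsilon>0$ and a point $v>d$ of the $\beta$-core. Choose $\delta\in(0,1)$ with $\delta|v-d|\leq\varepsilon$. The \emph{gate} is the polytope
\[
\Gamma=S\cap\co\Big(\{v\}\cup\{x:\ |x_i-d_i|\leq\delta(v_i-d_i)\mbox{ for all }i\}\Big).
\]
By convexity,
\begin{equation}\label{gate}
x\leq v\quad\mbox{and}\quad\dist(x,[d,v])\leq\varepsilon\qquad\mbox{for all }x\in\Gamma .
\end{equation}

The change of units $x_i\mapsto(x_i-d_i)/(v_i-d_i)$ commutes with averaging and preserves (H1)--(H3) and the $\beta$-core. Unless stated otherwise, the construction and its analysis use these \emph{normalized units}, in which
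\[
d=0,\qquad v=e,\qquad \Gamma=S\cap\co(\{e\}\cup[-\delta,\delta]^n).
\]
Let $\mathcal K=\{cx:c\geq0,\ x\in S\}$. This is the convex cone generated by $F=\{u(a):a\neq\zero\}$. We define two steering rules $\sigma^0,\sigma^1:\mathcal K\to A$. All ties are broken by a fixed order on $A$.

Fix $\lambda^*\in\Lambda_N(e)$, and write $e=\sum_{a\in A^*}\mu(a)u(a)$ as a convex combination with positive weights, where $A^*\subset A$. Since $\langle\lambda^*,u(a)\rangle\leq1=\langle\lambda^*,e\rangle$ for all $a$, we have $\langle\lambda^*,u(a)\rangle=1$ for $a\in A^*$. In particular $\zero\notin A^*$. Let $L$ be the span of the vectors $h(a)=u(a)-e$, $a\in A^*$, and let $b$ be their constant from Proposition \ref{greedy}. Decompose $X\in\R^n$ as
\[
X=m(X)e+f(X)+g(X),
\]
where $m(X)=\langle\lambda^*,X\rangle$ and $f(X)$ is the orthogonal projection of $X-m(X)e$ onto $L$. The maps $m,f,g$ are linear. Adding $u(a)$ with $a\in A^*$ to $X$ has the effect
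\begin{equation}\label{effect}
(m,f,g)\longmapsto(m+1,\ f+h(a),\ g).
\end{equation}
We let $\sigma^0(X)$ be the profile $a\in A^*$ that minimizes $\langle f(X),h(a)\rangle$.

The rule $\sigma^0$ may ask a player with $X_i<0$ to invest. Under (H2) and (H3) we modify it outside the cone
\[
Q=\{X:\ |f(X)|\leq m(X)/2,\ \ |g(X)|\leq m(X)/2\}.
\]
This cone contains $0$ and a neighbourhood of $e$, and
\begin{equation}\label{Qpos}
0\leq X_i\leq2m(X)\qquad\mbox{for }X\in Q,\ i\in N .
\end{equation}
Take $\omega$ from (H2), scaled so that $\langle\omega,e\rangle=1$, and put $M=\max_{i,a}|u_i(a)|$. For each nonempty $P\subsetneq N$ fix a player $i(P)$ and a profile $a^P$ as in (H3). Put
\[
c=\min_P\ \omega_{i(P)}u_{i(P)}(a^P)\in(0,M],\qquad\rho=\frac c{6M},\qquad\eta=\rho^{n-1}.
\]
Our Lyapunov function is
\[
\Phi(z)=\sum_{i\in N}\omega_i\int_0^{z_i}\frac{d\xi}{\eta+\xi^+},\qquad\mbox{so that}\quad\partial_i\Phi(z)=\frac{\omega_i}{\eta+z_i^+}.
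\]
Its gradient is Lipschitz. Let $z(X)$, $\Sigma$ and $\Delta$ be as in Subsection \ref{sec:lyap}. The profiles admissible at $X$ are
\[
A(X)=\{a\in A\setminus\{\zero\}:\ a_i=0\mbox{ whenever }X_i<0\}.
\]
This set is nonempty for $X\in\mathcal K$, because $\langle\omega,X\rangle\geq0$. For $X\in\mathcal K$ we define
\[
\sigma^1(X)=\left\{\begin{array}{ll}
\sigma^0(X)&\mbox{ if }X\in Q,\\
\mbox{the }a\in A(X)\mbox{ maximizing }\Delta(z(X),u(a))&\mbox{ if }X\notin Q .
\end{array}\right.
\]
By (\ref{Qpos}), we have $\sigma^1(X)\in A(X)$ in both cases.

Let $\sigma=\sigma^1$ if (H2) and (H3) hold, and $\sigma=\sigma^0$ otherwise. Then $\sigma(\theta X)=\sigma(X)$ for all $\theta>0$. The strategy profile is
\begin{equation}\label{strategy}
s(x)=\left\{\begin{array}{ll}
\sigma(x)&\mbox{ if }x\in\Gamma,\\
\zero&\mbox{ if }x\in S\setminus\Gamma .
\end{array}\right.
\end{equation}
It is semialgebraic, since $\nabla\Phi$ is piecewise rational.

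We need two properties of the steering rules. The first says that the restriction to admissible profiles never stops the growth of $\Phi$ outside $Q$.

\begin{Proposition}\label{posdrift}
Assume {\rm(H1)--(H3)}. There is $\gamma>0$ such that
\[
\Delta\big(z(X),u(\sigma^1(X))\big)\geq\gamma\qquad\mbox{for all }X\in\mathcal K\setminus Q .
\]
\end{Proposition}
{\bf Proof : }
Let $z=z(X)$, so that $z\in\Sigma\setminus Q$ and $\langle\omega,z\rangle=1$. It is enough to find one $a\in A(X)$ for which $\Delta(z,u(a))$ is at least a positive constant.

\emph{Case 1: $z\geq0$.} Then $A^*\subset A(X)$. Using $\sum_i\omega_i(1-z_i)=0$, we get
\begin{align*}
\sum_{a\in A^*}\mu(a)\Delta(z,u(a))&=\langle\nabla\Phi(z),e-z\rangle
=\sum_i\omega_i(1-z_i)\Big(\frac1{\eta+z_i}-\frac1{\eta+1}\Big)\\
&=\sum_i\frac{\omega_i(1-z_i)^2}{(\eta+z_i)(\eta+1)} .
\end{align*}
The set $\Sigma$ is bounded, all $\omega_i$ are positive, and $Q$ contains a neighbourhood of $e$. So the last sum is at least a constant $\gamma_1>0$ independent of $z$. Hence $\Delta(z,u(a))\geq\gamma_1$ for some $a\in A^*$.

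\emph{Case 2: some coordinate of $z$ is negative.} Another coordinate is at least $1$, because $\langle\omega,z\rangle=1$. So at most $n-2$ coordinates lie in $(0,1)$, and one of the $n-1$ disjoint intervals $(\rho^{l+1},\rho^l)$, $0\leq l\leq n-2$, contains none of them. Fix this $l$ and put
\[
P=\{j:\ z_j\leq\rho^{l+1}\}.
\]
The set $P$ is nonempty and proper, and it contains every $j$ with $z_j<0$. The profile $a=a^P$ differs from $\zero$, since $u_{i(P)}(a)>0$. Thus $a\in A(X)$.

We estimate $\sum_j\partial_j\Phi(z)u_j(a)$. The terms with $j\in P$ are nonnegative by (\ref{floor}). Since $\eta\leq\rho^{l+1}$, the term with $j=i(P)$ is at least $c/(2\rho^{l+1})=3M\rho^{-l}$. For $j\notin P$ we have $z_j\geq\rho^l$, so these terms add up to at least $-M\rho^{-l}$. Finally, $\langle\nabla\Phi(z),z\rangle\leq1$ and $0<\langle\omega,u(a)\rangle\leq M$. Therefore
\[
\Delta(z,u(a))\geq2M\rho^{-l}-M\geq M .
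\]
We may take $\gamma=\min\{\gamma_1,M\}$.
\QED

\begin{Proposition}\label{orbit}
There is a constant $C_0$ such that every sequence with $X_0\in\mathcal K$ and $X_{k+1}=X_k+u(\sigma(X_k))$ satisfies
\[
|X_k-ke|\leq C_0(1+|X_0|)\qquad\mbox{for all }k\geq0 .
\]
\end{Proposition}
{\bf Proof : }
Consider first a sequence generated by $\sigma^0$. By (\ref{effect}) and Proposition \ref{greedy},
\[
m(X_k)=m(X_0)+k,\qquad|f(X_k)|\leq\max\{|f(X_0)|,b\},\qquad g(X_k)=g(X_0).
\]
This gives $|X_k-ke|\leq C'(1+|X_0|)$ for a constant $C'$.

Now let $\sigma=\sigma^1$. All increments lie in $F$. Apply Proposition \ref{lyap} with $R=4b+1$ and with $\gamma$ from Proposition \ref{posdrift}. We obtain $k_*\leq C(1+|X_0|)$ such that $\langle\omega,X_{k_*}\rangle\geq R$ and, by Proposition \ref{posdrift}, $X_{k_*}\in Q$. From (\ref{Qpos}) we get $m(X_{k_*})\geq2b$.

The sequence never leaves the set $\{X\in Q:m(X)\geq2b\}$ after that. Indeed, on this set $\sigma^1=\sigma^0$. In one step $m$ increases, $g$ is unchanged, and the new value of $|f|$ is at most $\max\{|f|,b\}\leq m/2$. So the first part of the proof gives
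\[
|X_k-(k-k_*)e|\leq C'(1+|X_{k_*}|)\qquad\mbox{for }k\geq k_* .
\]
For $k\leq k_*$ we have $|X_k|\leq|X_0|+\sqrt n\,Mk_*$. These two estimates and the bound on $k_*$ prove the claim.
\QED

We can now prove Theorem \ref{quant} for the profile (\ref{strategy}).\\
{\bf Proof : }
The change of units affects (a) and (c) only through the constant, so we prove them in normalized units.

(a) Let $(X_k)$ be the sequence of Proposition \ref{orbit} with $X_0=t_0\bar x_{t_0}$. Put $E=C_0(1+|X_0|)$, which is at most a constant times $t_0$. Let $k(t)$ be the number of dates $\tau\in[t_0,t)$ with $\bar x_\tau\in\Gamma$, and let $\nu(t)=t-k(t)\geq t_0$.

If $\bar x_t\notin\Gamma$, the next payoff is $0$. If $\bar x_t\in\Gamma$, it is $u(\sigma(\bar x_t))=u(\sigma(t\bar x_t))$. By induction, $t\bar x_t=X_{k(t)}$. Hence
\[
\bar x_t=\frac{k(t)}t\,e+\frac{\nu(t)}t\cdot\frac{X_{k(t)}-k(t)e}{\nu(t)} .
\]
If $\nu(t)\geq E/\delta$, the last quotient lies in $[-\delta,\delta]^n$. Then $\bar x_t\in\Gamma$ and $\nu(t+1)=\nu(t)$. It follows that $\nu(t)\leq\max\{t_0,E/\delta+1\}$ for all $t$. Thus
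\[
t\,|\bar x_t-e|\leq E+\sqrt n\,\nu(t)\leq Ct_0 .
\]

(c) Let $Z=\{x\in S:x_i\geq0\}$. If $\bar x_t\notin Z$, then $s_i(\bar x_t)=0$, because $\sigma^1$ chooses admissible profiles. By (\ref{floor}), $x_{t+1}\in Z$. Now apply Proposition \ref{trap}.

(b) Here we use the original units. Let $Z=\co(\Gamma\cup U_K)$. If $\bar x_t\notin\Gamma$, then all players outside $K$ play $0$, and so $x_{t+1}\in U_K$. Proposition \ref{trap} gives $\dist(\bar x_t,Z)\leq Dt_0/t$. Let $\lambda\in\Lambda_K(v)$. The inequalities
\[
\langle\lambda,x-v\rangle\leq0,\qquad\dist\big(x,\co(\{v\}\cup U_K)\big)\leq\varepsilon
\]
hold on $U_K$. They hold on $\Gamma$ by (\ref{gate}), since $\lambda\geq0$ and $d\in U_K$. By convexity they hold on $Z$. Both left-hand sides are $1$-Lipschitz in $x$, which gives (\ref{coal}) and (\ref{hull}).
\QED

From now on we use the original units. Next we prove Theorem \ref{main}.\\
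{\bf Proof : }
Let $v$ be in the $\beta$-core, and take the profile of Theorem \ref{quant}. Property (a) gives (E1), and (c) gives safety. For $\lambda\in\Lambda_K(v)$, inequality (\ref{coal}) gives $\sum_{i\in K}\lambda_i(\Lim\bar x^i_t-v_i)\leq0$, which implies (E2).

Conversely, suppose that $w\in U_K$ and $w_i>v_i$ for all $i\in K$. At a state $x$ put $q_i=(w_i-x_i)^+$ for $i\in K$ and $q_i=0$ otherwise. Let the members of $K$ choose actions that would maximize $\langle q,u\rangle$ if the outsiders played $0$. These are Smale strategies. Since $w\in U_K$, the maximum is at least $\langle q,w\rangle$. By (H1), the profile $a$ actually played satisfies $\langle q,u(a)-w\rangle\geq0$, whatever the outsiders do.

The projection of $x$ onto $W=\{y:y_i\geq w_i\mbox{ for }i\in K\}$ is $\pi(x)=x+q$, and $\pi(x)_i=w_i$ whenever $q_i>0$. So
\[
\langle x-\pi(x),u(a)-\pi(x)\rangle=-\langle q,u(a)-w\rangle\leq0 .
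\]
This is (\ref{blackwell}). Hence $\liminf_t\bar x^i_t\geq w_i>v_i$ for all $i\in K$, and no profile satisfies (E2).
\QED

We turn to Corollary \ref{symcor}.\\
{\bf Proof : }
Monotonicity in (\ref{sym}) gives (H1). The lower bound on the total payoff gives (H2) with equal weights, and $r_1>r_0$ gives (H3). Also $B>d$.

Suppose that only members of $K$ invest. Since $p_l<r_l$, every outsider gets the largest payoff of that stage. So the mean payoff in $K$ is at most the mean payoff in $N$, which is at most $p_n$. Hence $B$ is in the $\beta$-core, and the uniform distribution on $K$ belongs to $\Lambda_K(B)$. The first inequality is now (\ref{coal}).

For $i\notin K$, the same observation shows that $x_j-x_i\leq0$ on $\co(\{B\}\cup U_K)$. The second inequality follows from (\ref{hull}), if Theorem \ref{quant} is applied with $\varepsilon/\sqrt2$ in place of $\varepsilon$.
\QED

Theorem \ref{sharp} rests on the following fact, proved in Appendix \ref{sec:A}. Meagre sets are understood relative to $S$.

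\begin{Proposition}\label{baire}
{\rm(1)} If $Y\subset S$ is meagre, then there is a meagre set $Y'\subset S$ such that no play starting outside $Y'$ ever visits $Y$.

{\rm(2)} Let $A_i=\{0,1\}$, let $s_i$ be Borel, and let $\ell$ be an affine function with $\ell\leq0$ on $U_{N\setminus\{i\}}$. Suppose that $\liminf_t\ell(\bar x_t)\leq0$ in every play in which $i$ is loyal. Then the set $\{x\in S:\ \ell(x)>0,\ s_i(x)=1\}$ is meagre.
\end{Proposition}

We deduce Theorem \ref{sharp}.\\
{\bf Proof : }
In each part we suppose that such a profile exists.

(i) Apply Proposition \ref{baire}(2) to player 1 with $\ell=x_2-x_1$ and to player 2 with $\ell=x_1-x_2$. The set $\{x\in S:x_1=x_2\}$ is nowhere dense in $S$, since $p_1\neq r_1$. So the set of states at which everybody invests is meagre. By Proposition \ref{baire}(1), some play in which all players are loyal avoids it. In this play the total stage payoff is bounded by a constant smaller than $np_n$, which contradicts (E1).

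(ii) For $i\in P$ apply Proposition \ref{baire}(2) with $\ell=d_i-x_i$, which is allowed by (\ref{floor}). The set $Y$ of states at which some $i\in P$ invests although $x_i<d_i$ is therefore meagre. The set $O=\{x\in S:x_i<d_i\mbox{ for all }i\in P\}$ is nonempty and open in $S$, so it contains a point outside $Y'$. Start there, with all players loyal. By induction, the members of $P$ never invest, each $i\in P$ always gets $d_i$, and the state stays in $O$. So the play does not converge to a point $v>d$.

(iii) By safety, Proposition \ref{baire}(2) applies to player 1 with $\ell=1-x_1$. By (E2) for $K=\{1\}$, it applies to player 2 with $\ell=x_1-1$. So the set of states at which both players invest is meagre, and some play in which both are loyal avoids it. In this play the total stage payoff is at most $3<\frac72$, which contradicts (E1).
\QED

{\bf Remark.} The obstacle in Theorem \ref{sharp}(i) disappears if the players know the date. Replace $\delta$ at date $t$ by $\delta/\sqrt t$. The proofs of (\ref{coal}) and (c) are unchanged. In the proof of (a) we get $\nu(t)=O(\sqrt t)$, so still $\bar x_t\to v$. For $Z=\co(\{v\}\cup U_K)$, inequality (\ref{step}) gives $c_{t+1}\leq\max\{c_t,\varepsilon\sqrt t+D\}$. Hence the distance in (\ref{hull}) tends to zero.

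\vspace{3mm}

{\bf Example 1.} The 3-player game of \cite[Example 2]{kpz} can be written as
\[
u_i(a)=20+8\sum_{j\neq i}a_j-10a_i,\qquad a\in\{0,1\}^3 .
\]
Extend $u$ to $q\in[0,1]^3$ by the same formula, so that $S=u([0,1]^3)$. Without outside help a single player gets at most $20$, and a pair gets at most $40$ in total. So only the coalition $N$ can improve on a point $u(q)>d$. If $\max_iq_i<1$, it does so by raising all $q_i$ equally. If $q_1=1$, it cannot, because $(u_1+4u_2+4u_3)/9=20+6q_1$, and similarly for $q_2$ and $q_3$. The payoffs $v>d$ of safe strong equilibria therefore form the two-dimensional surface
\[
\{u(q):\ q\in[0,1]^3,\ \max_iq_i=1,\ u(q)>(20,20,20)\}.
\]
It contains the point $(26,26,26)$ treated in \cite{kpz}. It also contains points that do not maximize the total payoff, such as $u(1,\frac34,\frac34)=(22,\,26.5,\,26.5)$.

\vspace{3mm}

{\bf Example 2.} Let $n=2$, $u(0,0)=(0,0)$ and $u(1,1)=(1,1)$. If $u(1,0)=(-3,2)$ and $u(0,1)=(2,-3)$, then (H1) and (H3) hold, and Theorem \ref{sharp}(ii) applies with $P=N$. If $u(1,0)=(-1,2)$ and $u(0,1)=(0,\frac12)$, then (H1) and (H2) hold, and Theorem \ref{sharp}(ii) applies with $P=\{1\}$. In both games $(1,1)$ belongs to the $\beta$-core, so it is a strong equilibrium payoff. In neither game is it attained by a safe Borel profile. Thus neither (H2) nor (H3) can be omitted.

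\vspace{3mm}

{\bf Example 3.} Without (H1), the impossibility of identifying a deviator matters, as it does when only stage payoff vectors are observed (see \cite{tomala}). Let $A_1=A_2=\{0,1\}$ and $A_3=\{0,1,2\}$, and put
\[
u(a)=\left\{\begin{array}{ll}
(1,1,1)&\mbox{ if }a_3=0,\ a_1=a_2,\\
(2,2,0)&\mbox{ if }a_3=0,\ a_1\neq a_2,\\
(0,3,0)&\mbox{ if }a_3=1,\\
(3,0,0)&\mbox{ if }a_3=2 .
\end{array}\right.
\]
Each player can be held to $0$ by the other two. The point $v=(1,1,1)$ is in the $\beta$-core. Indeed, player 3 never gets more than $1$, the action $a_3=1$ deters $\{1\}$ and $\{1,2\}$, and $a_3=2$ deters $\{2\}$. Now take any profile of Smale strategies. Either of players 1 and 2 can, by deviating alone, keep $a_1\neq a_2$ at every stage. From a given initial date and state, the two deviations generate the same averages, and $\Lim(\bar x^1_t+\bar x^2_t)\geq3$. So one of them gives the deviator at least $\frac32$, and (E2) fails.

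\section{Concluding remarks}\label{sec:concl}

Under (H1), and for payoffs strictly above the no-investment level, the vector of average payoffs sustains the same agreements against coalitions as the full history does. Under (H2) and (H3), none of these agreements is lost when safety is required. This supplies, at the points $v>d$ of the $\beta$-core and for any number of players, the good strategies sought at the end of \cite{kpz}.

Our players must agree on the point $v$ and on the parameters of (\ref{strategy}). We have not determined the outcome when they aim at different points, a problem raised in \cite{kpz} and solved for Smale's 2-player game in \cite{pz}. Nor have we described which points of the $\beta$-core with some $v_i=d_i$ can be sustained. Finally, the proof of Theorem \ref{sharp} uses plays with late initial dates, so it does not decide the same questions for plays with $t_0=1$ only.

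\appendix
\section{Appendix}\label{sec:A}

We first prove Proposition \ref{lyap}.\\
{\bf Proof : }
Let $\alpha$ and $\alpha'$ be the least and the greatest value of $\langle\omega,w\rangle$ on $F$. Put $y_k=\langle\omega,X_k\rangle$, so that $\alpha k\leq y_k\leq y_0+\alpha'k$. For $k\geq1$ the point $z_k=z(X_k)\in\Sigma$ is defined, and
\[
z_{k+1}-z_k=\frac{w_k-\langle\omega,w_k\rangle z_k}{y_{k+1}} .
\]
The numerator is bounded and $\nabla\Phi$ is Lipschitz. So there is $C_1$, independent of the sequence, such that
\[
\Phi(z_{k+1})-\Phi(z_k)\geq\frac{\Delta(z_k,w_k)}{y_{k+1}}-\frac{C_1}{y_{k+1}^2} .
\]
Let $k_1$ be the least integer with
\[
k_1\geq\max\Big\{1,\ \frac{y_0}{\alpha'},\ \frac R\alpha,\ \frac{2C_1}{\alpha\gamma}\Big\}.
\]
It is at most a constant times $1+|X_0|$. For $k\geq k_1$ we have $y_k\geq R$ and $2C_1/\gamma\leq y_{k+1}\leq2\alpha'(k+1)$.

Put $\Omega=\max_\Sigma\Phi-\min_\Sigma\Phi$. If $\Delta(z_k,w_k)\geq\gamma$ for all $k_1\leq k<k_2$, then
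\[
\Omega\geq\sum_{k=k_1}^{k_2-1}\frac\gamma{2y_{k+1}}\geq\frac\gamma{4\alpha'}\sum_{k=k_1}^{k_2-1}\frac1{k+1}\geq\frac\gamma{4\alpha'}\log\frac{k_2+1}{k_1+1}.
\]
Hence there is a first $k\geq k_1$ with $\Delta(z_k,w_k)<\gamma$, and it satisfies $k+1\leq(k_1+1)\exp(4\alpha'\Omega/\gamma)$.
\QED

It remains to prove Proposition \ref{baire}.\\
{\bf Proof : }
The set $S$ is the closure of its interior in its affine hull $H$. So a subset of $S$ is meagre in $S$ if and only if it is meagre in $H$.

(1) Every state of a play is the image of the initial state under one of the countably many maps
\[
x\longmapsto\frac{t_0x+u(a^{t_0+1})+\ldots+u(a^t)}t,\qquad t\geq t_0\geq1 .
\]
Each of them is a homeomorphism of $H$. Let $Y'$ be the set of points of $S$ that at least one of these maps sends into $Y$.

(2) Suppose that $G=\{x\in S:\ell(x)>0,\ s_i(x)=1\}$ is not meagre. A Borel set has the Baire property. So there are $z\in G$ and $\kappa>0$ such that the ball $O=\{x\in H:|x-z|<\kappa\}$ is contained in $S$ and $Y=O\setminus G$ is meagre. We show that the other players can keep $\ell(\bar x_t)$ away from zero.

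For $j=0,1$ let $F_j=\{u(a):a_i=j\}$. Then $\co F_0=U_{N\setminus\{i\}}$ and $S=\co(F_0\cup F_1)$. So there are $q_j\in\co F_j$ and $\theta^*\in[0,1]$ such that $z=q(\theta^*)$, where
\[
q(\theta)=(1-\theta)q_0+\theta q_1 .
\]
Since $\ell(q_0)\leq0<\ell(z)$, we have $\theta^*>0$, and $\ell(q(\theta))$ increases with $\theta$. Choose $\theta_*\in(0,\theta^*)$ so close to $\theta^*$ that $\ell(q(\theta_*))>0$ and $|q(\theta_*)-z|<\kappa/2$.

By Corollary \ref{track}, there are a constant $b'$ and, for $j=0,1$, a sequence in $F_j$ whose $k$-th partial sum is within $b'$ of $kq_j$ for every $k$. Take $t_0$ so large that
\[
\frac{1+2b'}{t_0}<\frac\kappa2\qquad\mbox{and}\qquad\frac1{t_0}<\theta^*-\theta_* .
\]
Choose $\bar x_{t_0}\in S\setminus Y'$ with $|\bar x_{t_0}-z|\leq1/t_0$, and let player $i$ be loyal. At date $t$ the others compute $j=s_i(\bar x_t)$ and act so that the next payoff is the first unused term of the sequence in $F_j$. Define
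\[
\theta_{t_0}=\theta^*,\qquad\theta_{t+1}=\frac{t\theta_t+s_i(\bar x_t)}{t+1}\in[0,1] .
\]
If $k_j$ terms of the sequence in $F_j$ have been used up to date $t$, then $t\,q(\theta_t)=t_0z+k_0q_0+k_1q_1$. Therefore
\begin{equation}\label{close}
|\bar x_t-q(\theta_t)|\leq\frac{1+2b'}t<\frac\kappa2 .
\end{equation}

We claim that $\theta_t\geq\theta_*$ for all $t\geq t_0$. If $\theta_t>\theta^*$, then $\theta_{t+1}\geq\theta_t-1/t_0>\theta_*$. If $\theta_*\leq\theta_t\leq\theta^*$, then $\bar x_t\in O$ by (\ref{close}). The play avoids $Y$, so $\bar x_t\in G$. Then $s_i(\bar x_t)=1$ and $\theta_{t+1}\geq\theta_t$. This proves the claim by induction.

Now (\ref{close}) gives $\liminf_t\ell(\bar x_t)\geq\ell(q(\theta_*))>0$, contrary to the assumption.
\QED

\end{document}
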